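# A short proof of global convergence of an inexact augmented Lagrangian method for strongly orthogonal decompositions of tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu computes strongly orthogonal decompositions of a real tensor by applying an inexact augmented Lagrangian method to an $l_1$-minimization problem over a product of orthogonal groups. The main theorem on this method says that the iterates are bounded and that all their limit points are KKT points of the $l_1$ problem. In this article the theorem is derived from two inequalities, for every tensor and every sequence of subproblem tolerances tending to zero. The first inequality comes from the definition of a subgradient, and gives both the multiplier bound and the KKT conditions. The second telescopes, and shows that the constraint violations are summable. No subdifferential calculus is used, and bounded and unbounded penalty parameters are not treated separately. Finite termination of the inner solver is proved without the Kurdyka–Łojasiewicz property.

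**Keywords** Strongly orthogonal decomposition of a tensor · Augmented Lagrangian method · Global convergence

**Mathematics Subject Classification** 15A69 · 90C26

## 1 Introduction

A tensor can be expanded in any choice of orthonormal bases for its modes. The nonzero terms of such an expansion form a *strongly orthogonal decomposition* [12], and a short decomposition corresponds to a sparse coefficient tensor. Hu [10] proposed to minimize the $l_1$-norm of the coefficients by an inexact augmented Lagrangian method (ALM), with subproblems solved by proximal alternating minimization (PAM). The central result is global convergence to KKT points with no hypothesis on the tensor [10, Proposition 3.3]. The purpose of this article is to simplify its proof.

The penalty rule of the method is that of Andreani et al. [2], and ALM had been combined with PAM for $l_1$ problems with orthogonality constraints by Chen, Ji and You [8]. The proof in [10] has four parts:

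- The subdifferential of the augmented Lagrangian is computed by sum and product rules.
- The multipliers are bounded.
- Feasibility is proved twice, for bounded and for unbounded penalties.
- Convergent subsequences of auxiliary subgradients and normal vectors are extracted, and closedness of subdifferentials is invoked.

In addition, termination of the inner solver is deduced from the convergence theorem of Attouch, Bolte and Svaiter [5] for Kurdyka–Łojasiewicz functions.

More general analyses are available for safeguarded methods [9, 11]. The recent proof of Kanzow and Krüger [11, Theorem 3.4] also uses the sum rule, the two penalty cases and closedness of the subdifferential, and it starts from a convergent subsequence of multipliers. Xu et al. [14] bound the multipliers by the Lipschitz constant of the nonsmooth term. They need no case distinction, but their method raises the penalty at every step and minimizes exactly in the nonsmooth variable, so it does not cover the algorithm of [10].

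The contributions of this article are as follows.

1. The theorem is proved in full (Proposition 3.3) without appeal to any result of variational analysis. One scalar inequality (Proposition 3.2) replaces the subdifferential formula, the auxiliary sequences and the closedness argument. One telescoping inequality replaces the two feasibility proofs. It also gives a stronger conclusion, namely an explicit bound on the sum of all constraint violations.
2. Finite termination of the inner solver is proved from descent alone (Proposition 4.2(i)). Thus the complete two-level method is shown to converge without semi-algebraic geometry.

Several ingredients are not ours. That the $l_1$ term bounds the multipliers is Hu's observation. Differentiation along curves in the orthogonal group is standard [1]. The closest precursor of the telescoping inequality known to us is the count by Birgin and Martínez [6, Section 3] of the iterations between two penalty increases. The descent estimates for PAM are those of [4, 5].

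Hu also shows that the inner sequence converges when it is never stopped. The main theorem does not need this fact. We include it for completeness as Proposition 4.2(ii), with the usual Łojasiewicz argument [3], and claim no simplification there.

Section 2 fixes notation. The outer method is treated in Sect. 3, the inner one in Sect. 4, and Sect. 5 concludes. Propositions 3.3 and 4.2 are proved in Appendices A and B.

## 2 Preliminaries

Let $\mathbb T=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$ and $n^*=n_1\cdots n_k$, and fix $\mathcal A\in\mathbb T$. Tensors, matrices and tuples of them carry the entrywise Euclidean inner product and norm. The sum of the absolute values of the entries of $\mathcal B$ is $\|\mathcal B\|_1$, so $\|\mathcal B\|_1\le\sqrt{n^*}\|\mathcal B\|$.

### 2.1 Matrix-tensor multiplication

For a tuple $\mathbb U=(U^{(1)},\dots,U^{(k)})$ with $U^{(i)}\in\mathbb R^{n_i\times n_i}$, define $F(\mathbb U)=(U^{(1)},\dots,U^{(k)})\cdot\mathcal A$ by

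$$F(\mathbb U)_{i_1\dots i_k}=\sum_{j_1,\dots,j_k}u^{(1)}_{i_1j_1}\cdots u^{(k)}_{i_kj_k}a_{j_1\dots j_k}.$$

The map $F$ is polynomial. On the compact set $\mathbb O=\mathbb O(n_1)\times\cdots\times\mathbb O(n_k)$ of tuples of orthogonal matrices, $\|F(\mathbb U)\|=\|\mathcal A\|$. For $\mathcal Y\in\mathbb T$ put

$$G_i(\mathbb U,\mathcal Y):=\nabla_{U^{(i)}}\langle\mathcal Y,F(\mathbb U)\rangle .$$

This is the matrix written $\mathcal Y^{(\mathrm f,i)}(V^{(i)})^{\mathsf T}$ in [10].

### 2.2 Orthogonal group and subgradients

The normal space of $\mathbb O(n)$ at $U$ is $N(U)=\{US: S^{\mathsf T}=S\}$. Since $\langle G,KU\rangle=\langle U^{\mathsf T}G,U^{\mathsf T}KU\rangle$,

$$G\in N(U)\iff\langle G,KU\rangle=0\ \text{ for all skew-symmetric }K. \tag{1}$$

A vector $\xi$ is a *regular subgradient* of $f$ at $z$ if $f(z)$ is finite and

$$f(w)\ge f(z)+\langle\xi,w-z\rangle-o(\|w-z\|). \tag{2}$$

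The *limiting subdifferential* $\partial f(z)$ consists of the limits of regular subgradients at points $z_m\to z$ [13]. All functions below are continuous on a closed domain, so the customary requirement $f(z_m)\to f(z)$ holds automatically.

### 2.3 The optimization problem

The problem considered in [10] is

$$\min\ \|\mathcal B\|_1\quad\text{s.t.}\quad F(\mathbb U)=\mathcal B,\quad\mathbb U\in\mathbb O. \tag{3}$$

At a feasible point, $\mathcal B$ is the coefficient tensor of $\mathcal A$ in the bases formed by the rows of the $U^{(i)}$. Every feasible point therefore gives a strongly orthogonal decomposition, though not necessarily a shortest one.

## 3 Augmented Lagrangian method

Let $\delta_{\mathbb O}$ be $0$ on $\mathbb O$ and $+\infty$ elsewhere. The augmented Lagrangian of (3) is

$$L_\rho(\mathbb U,\mathcal B;\mathcal X)=\|\mathcal B\|_1+\delta_{\mathbb O}(\mathbb U)+\langle\mathcal X,F(\mathbb U)-\mathcal B\rangle+\frac\rho2\|F(\mathbb U)-\mathcal B\|^2 .$$

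Its subgradients are taken with respect to $(\mathbb U,\mathcal B)$.

**Algorithm 3.1** (inexact ALM [10]) Choose $\mathcal X_1\in\mathbb T$, $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$ and positive numbers $\epsilon_s\to0$. For $s=1,2,\dots$ perform the following steps.

*Step 1.* Find $\mathbb U_s\in\mathbb O$ and $\mathcal B_s\in\mathbb T$ with

$$\operatorname{dist}\big(0,\partial L_{\rho_s}(\mathbb U_s,\mathcal B_s;\mathcal X_s)\big)\le\epsilon_s. \tag{4}$$

*Step 2.* Put $r_s=\|F(\mathbb U_s)-\mathcal B_s\|$ and

$$\mathcal X_{s+1}=\mathcal X_s+\rho_s\big(F(\mathbb U_s)-\mathcal B_s\big). \tag{5}$$

*Step 3.* Put $\rho_{s+1}=\rho_s$ if $r_s\le\tau r_{s-1}$, and $\rho_{s+1}=\gamma\rho_s$ otherwise.

By (5), the quotient tested in [10, (19)] equals $r_s/r_{s-1}$, so Step 3 is the same rule. When $s=1$ or $r_{s-1}=r_s=0$, either value of $\rho_{s+1}$ is allowed. The tolerances are assumed summable in [10], whereas here they only need to tend to zero.

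### 3.1 Approximate critical points

A *direction* is a pair $(\mathbb K,\mathcal D)$, where $\mathcal D\in\mathbb T$ and $\mathbb K=(K^{(1)},\dots,K^{(k)})$ consists of skew-symmetric matrices $K^{(i)}\in\mathbb R^{n_i\times n_i}$. Define the continuous function

$$\Delta(\mathbb U,\mathcal B,\mathcal Y;\mathbb K,\mathcal D):=\|\mathcal B+\mathcal D\|_1-\|\mathcal B\|_1-\langle\mathcal Y,\mathcal D\rangle+\sum_{i=1}^k\big\langle G_i(\mathbb U,\mathcal Y),K^{(i)}U^{(i)}\big\rangle .$$

**Proposition 3.2** *Let $\mathbb U\in\mathbb O$, $\Xi\in\partial L_\rho(\mathbb U,\mathcal B;\mathcal X)$ and $\mathcal Y=\mathcal X+\rho(F(\mathbb U)-\mathcal B)$. Then, for every direction,*

$$\Delta(\mathbb U,\mathcal B,\mathcal Y;\mathbb K,\mathcal D)\ge-\|\Xi\|\,\|(\mathbb K,\mathcal D)\|. \tag{6}$$

*Proof* Both sides are continuous in $(\mathbb U,\mathcal B,\Xi)$, so we may assume that $\Xi$ is a regular subgradient. The curve

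$$z(t)=\big(e^{tK^{(1)}}U^{(1)},\dots,e^{tK^{(k)}}U^{(k)},\ \mathcal B+t\mathcal D\big),\qquad 0\le t\le1,$$

stays in $\mathbb O\times\mathbb T$, and $\|z'(0)\|=\|(\mathbb K,\mathcal D)\|$. By convexity, the $l_1$ term of $L_\rho$ increases along it by at most $t(\|\mathcal B+\mathcal D\|_1-\|\mathcal B\|_1)$. By the chain rule, the two smooth terms have total derivative $\sum_i\langle G_i(\mathbb U,\mathcal Y),K^{(i)}U^{(i)}\rangle-\langle\mathcal Y,\mathcal D\rangle$ at $t=0$. Together with (2), this gives

$$t\langle\Xi,z'(0)\rangle-o(t)\le L_\rho(z(t);\mathcal X)-L_\rho(z(0);\mathcal X)\le t\Delta+o(t).$$

Divide by $t$, let $t\downarrow0$, and apply the Cauchy–Schwarz inequality. □

### 3.2 KKT points

As in [10, (25)], a feasible point $(\mathbb U,\mathcal B)$ of (3) is a *KKT point* with multiplier $\mathcal Y$ if

$$\mathcal Y\in\partial\|\mathcal B\|_1\quad\text{and}\quad G_i(\mathbb U,\mathcal Y)\in N(U^{(i)})\ \text{ for }i=1,\dots,k. \tag{7}$$

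This system is equivalent to

$$\Delta(\mathbb U,\mathcal B,\mathcal Y;\mathbb K,\mathcal D)\ge0\quad\text{for all directions.} \tag{8}$$

Indeed, (8) with $\mathbb K=0$ is the subgradient inequality of the convex function $\|\cdot\|_1$. With $\mathcal D=0$ and both signs of $\mathbb K$, it is condition (1) for each $i$. Conversely, these two cases add up to (8).

### 3.3 Global convergence

The main result contains [10, Proposition 3.3].

**Proposition 3.3** *For any $\mathcal A\in\mathbb T$, let $\{(\mathbb U_s,\mathcal B_s,\mathcal X_s)\}$ be generated by Algorithm 3.1. Then this sequence is bounded. For each of its limit points $(\mathbb U_*,\mathcal B_*,\mathcal X_*)$, the pair $(\mathbb U_*,\mathcal B_*)$ is feasible for (3) and is a KKT point of (3). Moreover, with $M=\max\{\|\mathcal X_1\|,\ \sqrt{n^*}+\sup_s\epsilon_s\}$,*

$$\sum_{s=1}^\infty\|F(\mathbb U_s)-\mathcal B_s\|\le\frac{2M(2\gamma-1)}{(1-\tau)(\gamma-1)\rho_1}. \tag{9}$$

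See Appendix A for the proof. As in the proof in [10], the multiplier is a limit of $\mathcal X_{s+1}$, which may differ from $\mathcal X_*$. This shift cannot be avoided.

**Example 3.4** Let $k=2$, $n_1=n_2=1$, $\mathcal A=1$, $\mathcal X_1=1$ and $\rho_1=3$. Suppose that $\mathcal X_s=-(-1)^s$. The minimum of $L_{\rho_s}$ over $\mathcal B$ is an increasing function of $|F(\mathbb U)+\mathcal X_s/\rho_s|$, where $F(\mathbb U)=\pm1$. Hence

$$\mathbb U_s=((-1)^s,1),\qquad\mathcal B_s=(-1)^s(1-2/\rho_s)$$

is a global minimizer. It gives $\mathcal X_{s+1}=(-1)^s$, so the pattern continues. Here $r_s=2/\rho_s$, which tends to zero by (9). Along even $s$ we obtain $\mathcal B_*=1$ and $\mathcal X_*=-1\notin\partial|\mathcal B_*|$.

## 4 Augmented Lagrangian subproblem

It remains to show that Step 1 can be carried out. Fix $\rho>0$ and $\mathcal X\in\mathbb T$. Write $z=(z^{(0)},\dots,z^{(k)})=(\mathcal B,U^{(1)},\dots,U^{(k)})$ and $L(z)=L_\rho(\mathbb U,\mathcal B;\mathcal X)$. Since $\|F(\mathbb U)\|=\|\mathcal A\|$ on $\mathbb O$,

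$$L(z)=Q(z)+\sum_{j=0}^kg_j(z^{(j)}),$$

where $g_0=\|\cdot\|_1$, $g_j=\delta_{\mathbb O(n_j)}$ for $j\ge1$, and $Q$ is the polynomial

$$Q(z)=\langle\mathcal X-\rho\mathcal B,F(\mathbb U)\rangle-\langle\mathcal X,\mathcal B\rangle+\frac\rho2\big(\|\mathcal A\|^2+\|\mathcal B\|^2\big).$$

### 4.1 Proximal alternating minimization algorithm

**Algorithm 4.1** (PAM [10]) Choose $z_0\in\mathbb T\times\mathbb O$, $\epsilon>0$ and $0<\underline c<\overline c$. For $t=1,2,\dots$ perform the following steps.

*Step 1.* For $j=0,\dots,k$ in turn, choose $c_t^{(j)}\in[\underline c,\overline c]$ and

$$z_t^{(j)}\in\operatorname*{argmin}_y\ L\big(z_t^{(0)},\dots,z_t^{(j-1)},y,z_{t-1}^{(j+1)},\dots,z_{t-1}^{(k)}\big)+\frac{c_t^{(j)}}2\|y-z_{t-1}^{(j)}\|^2. \tag{10}$$

Let $z_{t,j}$ be the point reached after block $j$ has been updated.

*Step 2.* Stop if $\|\Theta_t\|\le\epsilon$, where $\Theta_t$ has the blocks

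$$\Theta_t^{(j)}=\nabla_jQ(z_t)-\nabla_jQ(z_{t,j})-c_t^{(j)}\big(z_t^{(j)}-z_{t-1}^{(j)}\big). \tag{11}$$

The minimizers in (10) exist by coercivity for $j=0$ and by compactness for $j\ge1$. They are computed in [10] by soft-thresholding and by polar decomposition, respectively. We have $\nabla_0Q=\rho(\mathcal B-F(\mathbb U))-\mathcal X$ and $\nabla_jQ=G_j(\mathbb U,\mathcal X-\rho\mathcal B)$ for $j\ge1$. So (11) is the residual [10, (30)] up to the order and signs of its blocks, and the stopping test is the same.

### 4.2 Convergence analysis

**Proposition 4.2** *Let $\{z_t\}$ be generated by Algorithm 4.1 with the stopping test ignored.*

*(i) We have $\Theta_t\in\partial L(z_t)$ and $\Theta_t\to0$. Hence Algorithm 4.1, run with $\rho=\rho_s$, $\mathcal X=\mathcal X_s$ and $\epsilon=\epsilon_s$, stops after finitely many steps at a point satisfying (4).*

*(ii) The sequence $\{z_t\}$ converges.*

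See Appendix B for the proof. Only part (i) is needed for Algorithm 3.1 to be well defined.

## 5 Conclusions

Global convergence of Algorithm 3.1 follows from inequality (6) and a telescoping sum, and its subproblems are solved in finitely many steps by descent alone. The argument also bounds the total constraint violation. Like the original theorem, it concerns KKT points of the $l_1$ problem and does not assert that the decomposition found has minimal length.

## Appendix A. Proof of Proposition 3.3

*Proof* By (4), (5) and Proposition 3.2, for every $s$ and every direction,

$$\Delta(\mathbb U_s,\mathcal B_s,\mathcal X_{s+1};\mathbb K,\mathcal D)\ge-\epsilon_s\|(\mathbb K,\mathcal D)\|. \tag{12}$$

Take $\mathbb K=0$ and $\mathcal D=\mathcal X_{s+1}$. The triangle inequality gives

$$\|\mathcal X_{s+1}\|^2\le\|\mathcal X_{s+1}\|_1+\epsilon_s\|\mathcal X_{s+1}\|\le M\|\mathcal X_{s+1}\|.$$

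Thus $\|\mathcal X_s\|\le M$ for all $s$, and $r_s\le2M/\rho_s$ by (5).

Put $C=2M\gamma/(\gamma-1)$. For $s\ge2$,

$$r_s\le\tau r_{s-1}+\frac C{\rho_s}-\frac C{\rho_{s+1}}, \tag{13}$$

because this is the test of Step 3 when the penalty is kept, and the last two terms add up to $2M/\rho_s$ when it is raised. Summing over $2\le s\le S$ yields

$$(1-\tau)\sum_{s=1}^Sr_s\le r_1+\frac C{\rho_2}\le\frac{2M+C}{\rho_1},$$

which proves (9).

In particular $r_s\to0$. Since $\mathbb O$ is compact and $\|\mathcal B_s\|\le\|\mathcal A\|+r_s$, the iterates are bounded and every limit point is feasible. Given such a point, choose a subsequence along which $(\mathbb U_s,\mathcal B_s,\mathcal X_{s+1})\to(\mathbb U_*,\mathcal B_*,\mathcal Y)$. For each fixed direction, the limit of (12) is (8). Hence $(\mathbb U_*,\mathcal B_*)$ is a KKT point with multiplier $\mathcal Y$. □

## Appendix B. Proof of Proposition 4.2

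*Proof of (i)* Let $d_t=\|z_t-z_{t-1}\|$. Comparing the minimizer in (10) with $y=z_{t-1}^{(j)}$ and summing over $j$ gives

$$L(z_t)+\frac{\underline c}2d_t^2\le L(z_{t-1}). \tag{14}$$

Completing the square shows that $L(z)\ge\|\mathcal B\|_1-\|\mathcal X\|^2/(2\rho)$. Therefore $\{z_t\}$ is bounded and $d_t\to0$. The gradient of $Q$ is Lipschitz on bounded sets and $\|z_t-z_{t,j}\|\le d_t$. So by (11) there is a constant $b>0$ with

$$\|\Theta_t\|\le b\,d_t\to0. \tag{15}$$

Next, expand the smooth part of (10) to first order at its minimizer. By (11), this gives

$$g_j(y)\ge g_j(z_t^{(j)})+\big\langle\Theta_t^{(j)}-\nabla_jQ(z_t),\,y-z_t^{(j)}\big\rangle-o\big(\|y-z_t^{(j)}\|\big).$$

Adding these $k+1$ inequalities to the first-order expansion of $Q$ at $z_t$ gives (2) for $f=L$ and $\xi=\Theta_t$. Thus $\Theta_t\in\partial L(z_t)$. □

Part (ii) is the only place in this article where an external theorem is used. It is the semi-algebraic case of the Łojasiewicz inequality of Bolte, Daniilidis and Lewis [7, Theorem 3.1]:

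*Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be semi-algebraic, with closed domain on which it is continuous, and let $0\in\partial f(\bar z)$. Then there are $\theta\in[0,1)$, $\kappa>0$ and a neighborhood $W$ of $\bar z$ such that $|f(z)-f(\bar z)|^\theta\le\kappa\|\xi\|$ whenever $z\in W$, $f(z)\ne f(\bar z)$ and $\xi\in\partial f(z)$.*

*Proof of (ii)* The function $L$ satisfies these hypotheses, being a polynomial plus a sum of absolute values, restricted to an algebraic set. Let $L_*=\lim L(z_t)$ and $e_t=L(z_t)-L_*$. If some $e_t$ vanishes, the sequence is eventually constant by (14). Assume therefore that all $e_t>0$.

The limit points of $\{z_t\}$ form a compact set on which $L=L_*$. They are critical, since the $\Theta_t$ are regular subgradients tending to zero. Cover this set by finitely many of the neighborhoods $W$, and take the largest $\theta$ and $\kappa$. For large $t$, the point $z_t$ lies in the cover and $e_t\le1$, so $0<e_t^\theta\le\kappa b\,d_t$ by (15). Put $a=(1-\theta)\underline c/(2\kappa b)$. Concavity of $x^{1-\theta}$ and (14) give

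$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)\frac{e_t-e_{t+1}}{e_t^\theta}\ge a\,\frac{d_{t+1}^2}{d_t}\ge a\,(2d_{t+1}-d_t).$$

Summing over large $t$ shows that $\sum d_t<\infty$, so $\{z_t\}$ converges. □
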